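\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\calF{\mathcal{F}}
\def\calI{\mathcal{I}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\thetabar{{\overline{\theta}}}
\def\myparagraph#1{\smallskip\noindent{\bf #1~~}}

\title{\Large\bf SAC tightening for MAP-MRF optimization \\ via a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tightening of LP relaxations for MAP-MRF inference. Lev-Ran, Arkhipov and Kolmogorov
showed that a label which fails a {\em Singleton Arc Consistency} test can be made more expensive,
without lowering the minimum of any factor, once the triplets traced by the test are added.
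We give a short proof that consists of a union bound on the primal variables and Farkas' lemma.
A weighted sum of such union bounds gives their estimate of the gain in terms of branching factors.
We also make explicit an assumption behind that estimate, and give a version that holds without it.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a graph in which every node $v$ has a finite label set $\calX_v$.
The subject of this note is the NP-hard problem
\begin{equation}\label{eq:problem}
\min_{x\in\prod_v\calX_v}\ \sum_{v\in V}\theta_v(x_v)+\sum_{\{u,v\}\in E}\theta_{uv}(x_u,x_v)
\end{equation}
with real costs $\theta$. It goes by the names {\em MAP-MRF inference} and {\em Weighted CSP}.

\myparagraph{LP relaxations and tightening}
The usual LP bound for~\eqref{eq:problem} can be improved by introducing zero-cost factors on small
clusters of nodes~\cite{SMG08}, for instance along frustrated cycles~\cite{SCL12}.
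Lev-Ran, Arkhipov and Kolmogorov~\cite{LAK26} obtain clusters from Singleton Arc Consistency (SAC).
They assign a label $s$ to a node $r$ and propagate. If propagation fails, they add the triplet
$\{r,u,v\}$ for each edge $\{u,v\}$ along which a label was removed. Their main theorem
\cite[Theorem~3]{LAK26} says that a reparameterization can then raise the cost of $s$ while no
factor's minimum drops. Their Theorem~4 and Corollary~5 quantify the gain.

The only earlier proof that we know is the one in~\cite{LAK26}. It replays the propagation,
performs three families of cost transfers at each step, and maintains three invariants on the
changing costs. A second construction gives the quantitative bound.

We argue on the primal side, where a single vector stays fixed throughout. The mass that this vector
gives to ``$s$ together with a removed label'' is at most the corresponding mass of the earlier
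removed labels, plus the mass of the forbidden tuples. The last removed label is $s$ itself, and
Farkas' lemma turns the resulting inequality into a reparameterization. There are no transfers to
design and no residual costs to track. The price is that the messages are not written down; the
theorems assert only that they exist.

This proves the main theorem and the corollary in full generality. The proof of
\cite[Theorem~4]{LAK26} tacitly assumes that propagation does not rely on labels excluded by their
unary costs. We recover the same bound in that case, and also whenever propagation removes no label
before $r$ is fixed. In general the bound needs an extra term, as a four-node example shows.

\myparagraph{Other related work}
The ingredients are classical. The support of a feasible LP solution is arc consistent,
see~\cite{Wer07}; our union bound is a quantitative form of this fact, restricted to $x_r=s$.
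The restriction is the familiar conditioning step for Sherali--Adams relaxations~\cite{SA90}.
Quantitative links between arc consistency and LPs also arise in robust satisfiability~\cite{KOT12}.

Dlask and Werner~\cite{DW20} treat failed propagation as a Farkas certificate for general LPs,
and~\cite{DWdG23} derives super-reparameterizations from SAC. The weights in our quantitative proof
are the branching factors of~\cite{LAK26}. Similar backward counts determine the step size in the
Virtual Arc Consistency algorithm~\cite{CdGS10} and in the Augmenting DAG algorithm
(see~\cite{Wer07}).

\section{Background}
We take the label sets to be pairwise disjoint. The current relaxation has a family $\calF$ of
{\em factors} $\alpha\subseteq V$, which contains the nodes and edges and is closed under taking
non-empty subsets. Every factor of size two counts as an edge. A {\em tuple} is a labeling
$x_\alpha\in\calX_\alpha=\prod_{v\in\alpha}\calX_v$ of a factor, and it has a cost
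$\theta_\alpha(x_\alpha)$. To {\em add} a factor means to insert it and its non-empty subsets into
$\calF$, giving zero costs to those that are new.

\subsection{LP relaxation}
A vector $\mu\ge0$ indexed by tuples is {\em consistent} if
\begin{equation}\label{eq:marg}
\mu_\beta(x_\beta)-\sum_{x_\alpha:\ x_\alpha|_\beta=x_\beta}\mu_\alpha(x_\alpha)=0
\end{equation}
for all factors $\beta\subset\alpha$ with $|\alpha|=|\beta|+1$ and all $x_\beta$.
We abbreviate this system as $M\mu=0$. The {\em local polytope} consists of the consistent vectors
in which every $\mu_\alpha$ has total mass one.

For a condition $P$ on the variables of a factor $\beta$, let $\mu[P]$ be the $\mu_\beta$-mass of the
labelings that satisfy $P$. By~\eqref{eq:marg}, {\em this number can equally be computed in any factor
that contains $\beta$}. For a set $T$ of tuples, possibly from different factors, $\mu(T)$ is the sum
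of the corresponding entries of $\mu$, and $\mathbf 1_T$ is the indicator vector of $T$.

\myparagraph{Reparameterizations and duality}
A {\em reparameterization} of $\theta$ is a vector $\thetabar=\theta+M^\top\lambda$. This is the usual
notion: the message $\lambda_{\alpha\beta}(x_\beta)$ is added to the cost of $x_\beta$ and subtracted
from the costs of its extensions to $\alpha$. Write
$\Phi(\theta)=\sum_\alpha\min\theta_\alpha$ for the lower bound. By LP duality, the maximum of
$\Phi(\thetabar)$ over reparameterizations equals the minimum of $\langle\theta,\mu\rangle$ over the
local polytope. For Section~\ref{sec:theory} we need only the following form of duality.

\begin{proposition}[{Farkas' lemma, \cite[Section~7.3]{Sch86}}]\label{prop:farkas}
Let $M$ be a real matrix and $c$ a real vector. If $\langle c,\mu\rangle\ge0$ for all $\mu\ge0$ with
$M\mu=0$, then $c+M^\top\lambda\ge0$ for some $\lambda$.
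\end{proposition}

\subsection{CSPs and Singleton Arc Consistency}
Fix $\varepsilon\ge0$. A tuple $x_\alpha$ with $|\alpha|\le2$ is {\em forbidden} if
$\theta_\alpha(x_\alpha)>\min\theta_\alpha+\varepsilon$. Let $Z$ be the set of forbidden labels and
pairs. A small enough increase of $\varepsilon$ leaves $Z$ unchanged, so we may assume
$\varepsilon>0$. The relations $\calY_\alpha=\calX_\alpha\setminus Z$, $|\alpha|\le2$, form a
constraint satisfaction instance $\calI$, denoted $CSP^{\le2}_\varepsilon(\theta)$ in~\cite{LAK26}.

The {\em arc consistency} (AC) algorithm shrinks these relations by two rules. It discards a pair if
one of its labels is absent. It removes a label $a$ of $v$ if, for some neighbour $u$, no pair $(b,a)$
with $b\in\calX_u$ remains; we call $u$ the {\em cause} of the removal. The {\em SAC test}~\cite{DB97}
of a label $s\in\calY_r$ restricts $r$ to $s$ and runs AC. The test {\em fails}, and stops, when some
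node has no labels left. The symbols $Z$ and $\calY_\alpha$ always refer to the initial instance.

\section{SAC tightening theory}\label{sec:theory}
Suppose that the test of $s\in\calY_r$ fails. List the removed labels in order as $a_1,\ldots,a_K$,
where $a_i\in\calX_{v_i}$ has cause $u_i$. If the emptied node is not $r$, we end the list with $s$
and take the emptied node as its cause. So $a_K=s$ in either case, and no other label of $r$ is listed.

We use one property of the list. Every labeling $x$ of $\{r,u_i,v_i\}$ with $x_r=s$ and $x_{v_i}=a_i$
satisfies
\begin{equation}\label{eq:reason}
x_{u_i}\in\{a_1,\ldots,a_{i-1}\}\qquad\text{or}\qquad x_{u_i}\in Z
\qquad\text{or}\qquad (x_{u_i},x_{v_i})\in Z.
\end{equation}
Indeed, otherwise the label $x_{u_i}$ is still present at step $i$. This is impossible if $u_i$ has
been emptied. For any other step the pair $(x_{u_i},a_i)$ is then present too, and it prevents the
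removal of $a_i$.

Let $\calF'$ be obtained from $\calF$ by adding the sets $\{r,u_i,v_i\}$, $i=1,\ldots,K$. (Such a set
is a pair when $r\in\{u_i,v_i\}$; this needs no separate treatment.) Consistency and reparameterizations
now refer to $\calF'$. We say that $\thetabar$ is {\em safe} if
$\min\thetabar_\alpha\ge\min\theta_\alpha$ for all $\alpha\in\calF'$. The main theorem reads as
follows. All proofs for this section are in Appendix~\ref{app:theory}.

\begin{theorem}[{\cite[Theorem~3]{LAK26}}]\label{th:main}
Some safe reparameterization $\thetabar$ of $\theta$ has $\thetabar_r(s)>\theta_r(s)$.
\end{theorem}

To estimate the gain, partition $\{a_1,\ldots,a_K\}$ into {\em groups}, each contained in the label
set of one node. Draw an arc $A\to C$ between groups if there are $j<i$ with
$a_j\in A\cap\calX_{u_i}$ and $a_i\in C$. We allow any partition for which this digraph is acyclic.
This includes the partition into singletons and every contracted graph $\mathcal G'$ of~\cite{LAK26}.
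The group $S=\{s\}$ has no outgoing arcs. The {\em branching factors} are
\[
B(S)=1,\qquad B(A)=\sum_{C:\,A\to C}B(C)\quad\text{for }A\ne S.
\]
Forbidden labels are absent from the list, but removals may depend on them. Say that step $i$, and
the group containing $a_i$, {\em use} a forbidden label $b\in\calX_{u_i}$ if $u_i\ne r$ and
$(b,a_i)\notin Z$. For a forbidden label $b$ put $B(b)=\sum_{C\text{ uses }b}B(C)$.
Let $N$ be the largest value of $B$ over all groups and forbidden labels.

\begin{theorem}[{cf.\ \cite[Theorem~4]{LAK26}}]\label{th:branching}
{\rm(a)} Some safe reparameterization $\thetabar$ of $\theta$ has
$\thetabar_r(s)\ge\theta_r(s)+\varepsilon/N$.\\
{\rm(b)} If no forbidden label is used, or if AC removes no label from $\calI$ when $r$ is not fixed,
then $N=\max_A B(A)$, the maximum being over groups only.
\end{theorem}

The gain stated in~\cite{LAK26} is $\varepsilon/\max_AB(A)$, and the proof there treats the case in
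which no forbidden label is used. The example in Appendix~\ref{app:theory} shows that this gain can be
unattainable when both conditions in (b) fail. For propagation around a cycle no condition is needed.

\begin{corollary}[{\cite[Corollary~5]{LAK26}}]\label{cor:cycle}
Suppose that $r=w_1,w_2,\ldots,w_d,w_{d+1}=r$ is a cycle of $G$ and that every $(u_i,v_i)$ has the form
$(w_j,w_{j+1})$. Then some safe reparameterization $\thetabar$ of $\theta$ has
$\thetabar_r(s)\ge\theta_r(s)+\varepsilon$.
\end{corollary}

\section{Frustrated cycles}\label{sec:frustrated}
For completeness we also derive the comparison with~\cite{SCL12}. Take a closed walk in $G$, and at
each of its positions split the labels of the visited node into a $+$ side and a $-$ side, with the
same split at the start and the end. An edge of the walk is {\em positive} if all its non-forbidden
pairs join equal sides, and {\em negative} if they all join opposite sides. The walk is a
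{\em frustrated cycle} if every edge is positive or negative and the number of negative edges is odd.

The algorithm of~\cite{LAK26}, with unbounded search depth, makes a preliminary AC run on $\calI$ and
then tests each surviving label in the resulting instance. Only the tests contribute triplets. If there
are nodes at which all tests fail, the output includes all triplets of one such node. The next statement
therefore shows that the algorithm makes progress whenever a frustrated cycle exists. It is proved in
Appendix~\ref{app:FR}.

\begin{theorem}[{\cite[Theorem~6]{LAK26}}]\label{th:FR}
{\rm(a)} If $r$ lies on a frustrated cycle, then all tests at $r$ fail.\\
{\rm(b)} If all tests at a node $r$ fail and their triplets are added, then some reparameterization
$\thetabar$ has $\Phi(\thetabar)>\Phi(\theta)$.
\end{theorem}

\begin{thebibliography}{DWdG23}
\bibitem[CdGS$^+$10]{CdGS10}
M.~C. Cooper, S.~de Givry, M.~S\'anchez, T.~Schiex, M.~Zytnicki, and T.~Werner.
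Soft arc consistency revisited. {\em Artificial Intelligence}, 174(7--8):449--478, 2010.

\bibitem[DB97]{DB97}
R.~Debruyne and C.~Bessi\`ere.
Some practicable filtering techniques for the constraint satisfaction problem.
In {\em IJCAI}, pages 412--417, 1997.

\bibitem[DW20]{DW20}
T.~Dlask and T.~Werner.
Bounding linear programs by constraint propagation: application to Max-SAT. In {\em CP}, 2020.

\bibitem[DWdG23]{DWdG23}
T.~Dlask, T.~Werner, and S.~de Givry.
Super-reparametrizations of weighted CSPs: properties and optimization perspective.
{\em Constraints}, 28:277--319, 2023.

\bibitem[KOT$^+$12]{KOT12}
G.~Kun, R.~O'Donnell, S.~Tamaki, Y.~Yoshida, and Y.~Zhou.
Linear programming, width-1 CSPs, and robust satisfaction. In {\em ITCS}, 2012.

\bibitem[LAK26]{LAK26}
A.~Lev-Ran, P.~Arkhipov, and V.~Kolmogorov.
Tighter relaxations for MAP-MRF optimization via Singleton Arc Consistency. arXiv:2605.13392, 2026.

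\bibitem[SA90]{SA90}
H.~D. Sherali and W.~P. Adams.
A hierarchy of relaxations between the continuous and convex hull representations for zero-one
programming problems. {\em SIAM J. Discrete Math.}, 3(3):411--430, 1990.

\bibitem[Sch86]{Sch86}
A.~Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[SCL12]{SCL12}
D.~Sontag, D.~K. Choe, and Y.~Li.
Efficiently searching for frustrated cycles in MAP inference. In {\em UAI}, 2012.

\bibitem[SMG$^+$08]{SMG08}
D.~Sontag, T.~Meltzer, A.~Globerson, T.~Jaakkola, and Y.~Weiss.
Tightening LP relaxations for MAP using message passing. In {\em UAI}, 2008.

\bibitem[Wer07]{Wer07}
T.~Werner. A linear programming approach to max-sum problem: a review.
{\em IEEE Trans. Pattern Anal. Mach. Intell.}, 29(7):1165--1179, 2007.
\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

\begin{lemma}\label{lem:dual}
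Let $L>0$, and suppose that $\mu_r(s)\le L\,\mu(Z)$ for every consistent $\mu$. Then some safe
reparameterization $\thetabar$ has $\thetabar_r(s)\ge\theta_r(s)+\varepsilon/L$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:farkas} applies to $c=\varepsilon\mathbf 1_Z-(\varepsilon/L)\mathbf 1_{\{s\}}$
and gives $\thetabar=\theta+M^\top\lambda\ge\theta-c$. So only forbidden tuples can become cheaper.
They lose at most $\varepsilon$, and hence stay above the old minimum of their factor.
Since $s\notin Z$, its cost rises by at least $\varepsilon/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\mu$ be consistent and put $p_i=\mu[x_r=s,\ x_{v_i}=a_i]$. The union bound
for~\eqref{eq:reason}, taken in the factor $\{r,u_i,v_i\}$, gives
\begin{equation}\label{eq:union}
p_i\le p_1+\dots+p_{i-1}+\mu(Z).
\end{equation}
Hence $p_i\le2^{i-1}\mu(Z)$ for all $i$. Since $p_K=\mu_r(s)$, Lemma~\ref{lem:dual} applies with
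$L=2^{K-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:branching}]
(a) We take the same union bound one group at a time. Let $\mu$ be consistent. For a group
$C\subseteq\calX_v$ put $p(C)=\mu[x_r=s,\ x_v\in C]$. Let $Z_C$ consist of the forbidden labels that
$C$ uses and of the forbidden pairs whose earliest listed label lies in $C$. We claim that
\begin{equation}\label{eq:group}
p(C)\le\sum_{A:\,A\to C}p(A)+\mu(Z_C).
\end{equation}
Split $C$ into non-empty parts $C_u$ according to the cause $u$. By~\eqref{eq:reason}, if $x_r=s$ and
$x_v\in C_u$, then $x_u$ lies in a group $A\to C$, or $x_u\in Z_C$, or $(x_u,x_v)\in Z_C$.
Take the union bound in the factor $\{r,u,v\}$ and sum over $u$. Different nodes $u$ contribute
different groups $A$ and different tuples of $Z_C$, so~\eqref{eq:group} follows.

Now multiply~\eqref{eq:group} by $B(C)$ and sum over $C$. For $A\ne S$ the term $p(A)$ has coefficient
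$B(A)$ on both sides and cancels, while $p(S)$ occurs only on the left. What remains is
\[
\mu_r(s)=p(S)\le\sum_CB(C)\,\mu(Z_C)\le N\mu(Z).
\]
The last step holds because a forbidden pair lies in at most one $Z_C$, and a forbidden label $b$ has
total coefficient $B(b)$. Apply Lemma~\ref{lem:dual} with $L=N$.

(b) If no forbidden label is used, then all $B(b)$ are zero. Assume the second condition, and let step
$i$ use a forbidden label $b$ of $u=u_i\ne r$. Then some label of $u$ is listed before $a_i$. This is
clear if $u$ has been emptied. Otherwise the condition gives $b'\in\calY_u$ with $(b',a_i)\notin Z$, and
$b'$ is listed earlier by~\eqref{eq:reason}. So the group $A$ containing the first listed label of $u$
has an arc to every group that uses $b$. Hence $B(b)\le B(A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
As in~\cite{LAK26}, put all listed labels of a node into one group. Arcs follow the cycle and none
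leaves $S$, so the digraph is acyclic. Each group has at most one outgoing arc, and each forbidden
label is used by at most one group. Thus $N=1$ in Theorem~\ref{th:branching}(a).
\end{proof}

\myparagraph{Forbidden labels have to be counted}
Take nodes $r,u,v,w$, each with its own copy of the labels $\{0,1\}$, and edges $uv,uw,vw,rw$.
Let $\varepsilon=2$. Charge cost $3$ for each of
\[
x_u=1,\qquad x_u\ne x_v,\qquad x_u\ne x_w,\qquad x_v=x_w,
\]
and set all other costs to zero. The test of either label $s$ of $r$ can proceed as follows. It removes
label $1$ of $v$ and label $1$ of $w$, both with cause $u$. It then removes label $0$ of $w$ with cause
$v$, which empties $w$. The contraction of~\cite{LAK26} gives the path
$\{a_1\}\to\{a_2,a_3\}\to\{s\}$, so $\varepsilon/\max_AB(A)=2$.

The added triplets all contain $r$, so $\{u,v,w\}$ is not a factor. We therefore get a point $\mu$ of
the local polytope by fixing $x_r=s$, making $x_u,x_v,x_w$ uniform, and giving mass $1/2$ to each
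zero-cost pair on $uv$, $uw$ and $vw$. Any safe reparameterization $\thetabar$ is non-negative, so
\[
\thetabar_r(s)-\theta_r(s)=\thetabar_r(s)\le\langle\thetabar,\mu\rangle=\langle\theta,\mu\rangle=3/2<2.
\]
Here two groups use the forbidden label of $u$, and $N=2$.

\section{Proof of Theorem~\ref{th:FR}}\label{app:FR}
(a) This is the parity argument of~\cite{LAK26}. Suppose that the test of $s$ does not fail. When AC
stops, every remaining label forms a non-forbidden pair with a remaining label of each neighbour.
Start at $s$ and follow such pairs around the frustrated cycle. We return to $s$, the only label left
at $r$. But the side changes exactly on the negative edges, hence an odd number of times, a
contradiction.

(b) Suppose that a point $\mu$ of the tightened local polytope has $\mu(Z)=0$. Then every label $a$
removed in the preliminary run has mass zero, by induction: on the edge to its cause, each pair $(b,a)$
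is forbidden or has a label $b$ that is forbidden or was removed earlier. Let $Z'$ be $Z$ together with
these labels, so that $\mu(Z')=0$. Each failed test satisfies~\eqref{eq:reason}, and
hence~\eqref{eq:union}, with $Z'$ in place of $Z$. Thus every tested label of $r$ has mass zero.
The other labels of $r$ lie in $Z'$, which contradicts $\sum_a\mu_r(a)=1$.

So every point $\mu$ of the polytope puts positive mass on a forbidden tuple, and therefore has
$\langle\theta,\mu\rangle>\Phi(\theta)$. The minimum over the polytope is attained, and LP duality gives
a reparameterization with $\Phi(\thetabar)>\Phi(\theta)$.\qed

\end{document}
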